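# Arbitrary likelihood scores and a lower bound for score-based search in two-state latent tree models

Claude

*Autonomous unpublished manuscript*

We study the maximized likelihood of a discrete latent tree model as a function of the tree. There are $n\ge5$ observed variables, which may have many states. Latent variables have two states in both the true and the fitted models, and the true model has full-rank conditional probability matrices on a trivalent tree. We prove that any positive numbers assigned to the wrong trivalent trees are, up to a common factor, exactly their Kullback–Leibler divergences from some such model on the true tree. This requires superexponentially many observed states, and our construction uses the necessary number up to a polynomial factor.

With only $O(n^6)$ states per observed variable, we prove that score-based search can be no better than enumeration. An algorithm that sees only the order of the scores, or finely rounded values of them, must in the worst case score a constant fraction of all $(2n-5)!!$ trivalent trees. This holds for every search strategy, and also as the sample size tends to infinity. A spectral algorithm recovers the same trees in polynomial time from the pairwise probability matrices. The models contain very rare states, and no polynomial bound on the sample size is claimed.

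AMS 2000 subject classifications: Primary 62H05; secondary 68Q25.

Keywords and phrases: Latent variables, Maximum likelihood, Query complexity, Structural learning.

## 1. INTRODUCTION

Latent tree models explain the dependence among observed variables, such as words in documents or characters of species, through hidden variables arranged on a tree. A common way to learn the tree is to score each candidate by its maximized likelihood and search for a high score. This presumes that the scores of wrong trees say something about where the true tree lies. We ask whether a correctly specified model guarantees this.

Wang, Guo, Hao and Zhang [16] distinguish two groups of structural learning algorithms. The first searches with a score [18, 2], as is also usual in phylogenetics [7]. The second reconstructs the tree from additive distances [4]. They extend the second approach to observed variables with different numbers of states, prove it consistent, and remark that the first is expensive and has no consistency guarantee. This leaves open whether a better search strategy would remove the difficulty. For fully observed Bayesian networks, for example, a suitable greedy search is consistent [3].

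Earlier results do not decide the question. Maximum likelihood over trees is NP-hard [5, 10], but the reductions use data that are not drawn from the model. Mossel and Vigoda [9] prove that tree-valued Markov chains can mix slowly when the data come from a mixture of two trees. Missing data can produce large sets of trees with equal scores [12]. Models with singular transition matrices can encode noisy parity [8], but then distance methods fail too.

For correctly specified nonsingular models there are positive results. Štefankovič and Vigoda [15] show that hill climbing by subtree pruning and regrafting succeeds when all branches are sufficiently short. Under bounds on the branch lengths, Roch and Sly [11] relate the statistical separation of two trees to their combinatorial distance. The likelihood as a function of the parameters on one fixed tree is a different subject [6].

We show that, under the assumptions of [16] with two-state latent variables, the scores of wrong trees need say nothing about the true tree.

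1. We determine all possible population score functions on trivalent trees, up to shift and scale, when the number of observed states is unrestricted. The only restriction is that the true tree is strictly best (Theorem 3.2).
2. With $O(n^6)$ observed states, we construct one model for each trivalent tree so that all the models rank the wrong trees in the same way. An algorithm that obtains the order or the rounded scores of $k$ trees then succeeds with average probability at most $(k+1)/(2n-5)!!$ (Theorem 4.1).
3. With $O(n)$ observed states, or a bounded number for caterpillars, every wrong tree can fit almost as badly as the model with a single latent variable (Theorem 4.2).

The lower bound uses no complexity assumption and no notion of a local move, so it covers restarts and arbitrary jumps between trees. It does not cover algorithms that inspect the data in other ways, for example by starting from a distance-based tree. We know of no published characterization of the scores, or lower bound on the number of score evaluations, for correctly specified latent tree models.

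Section 2 fixes notation. Section 3 constructs models with prescribed scores, and Section 4 derives the lower bounds. Section 5 concludes, and the proofs are collected in the appendices.

## 2. PRELIMINARIES

Let $V=\{1,\dots,n\}$ with $n\ge5$. Let $\mathcal T$ be the set of trees with leaf set $V$ whose internal vertices have degree at least three. The *trivalent* trees, in which all these degrees equal three, form a subset $\mathcal B$ of size $(2n-5)!!$. A *caterpillar* is a trivalent tree whose internal vertices form a path. The *star* $T_0$ has one internal vertex.

Each leaf carries an observed variable with finitely many states, and each internal vertex $v$ carries a latent variable $H_v\in\{0,1\}$. Let $\mathcal M(T)$ be the compact set of leaf distributions of all such Markov models on $T$, with arbitrary conditional probability matrices. We call a model *regular* if it satisfies the assumptions of [16] with two latent states:

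(A1) every latent vertex has degree at least three;
(A2) adjacent variables are neither independent nor perfectly dependent;
(A3) all latent variables have two states;
(A4) the joint probability matrix of any two distinct variables has rank two.

For regular models, the distance
$$-\log\frac{\sigma_1(P_{ij})\,\sigma_2(P_{ij})}{\sqrt{\det P_{ii}\,\det P_{jj}}},$$
formed from the two largest singular values of the joint probability matrix $P_{ij}$, is additive along paths. The algorithm SLLT recovers the tree from these distances in time $O(\mathrm{diam}(T)n^3)$, and its sample version is consistent for a suitable threshold [16, Theorems 3.1–3.3].

For a distribution $P$ of the observed variables, define the *score*, the *deficit* and the *gain* of $T$ by
$$L_P(T)=\max_{Q\in\mathcal M(T)}E_P\log Q,\qquad D_P(T)=\min_{Q\in\mathcal M(T)}\mathrm{KL}(P\|Q),$$
$$G_P(T)=L_P(T)-L_P(T_0)=D_P(T_0)-D_P(T).$$
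Since $\mathcal M(T_0)\subset\mathcal M(T)$, gains are nonnegative. If $\hat P$ is the empirical distribution of $N$ observations, then $NL_{\hat P}(T)$ is the usual maximized log-likelihood.

The function $P\mapsto L_P(T)$ is finite and convex. Hence scores and deficits are locally Lipschitz on the distributions with any fixed support.

Splitting an observed state uniformly at random into several states preserves regularity and all deficits. Indeed, $\mathcal M(T)$ is closed under splitting and merging states, so the data processing inequality applies in both directions. We may therefore increase the numbers of observed states freely.

A *quartet* $q=ac|bd$ is a partition of four leaves into two pairs. Let $\ell_T(q)$ be the number of edges of $T$ that separate $\{a,c\}$ from $\{b,d\}$. The tree *displays* $q$ if $\ell_T(q)>0$. Distinct trees in $\mathcal T$ display different sets of quartets, and a trivalent tree displays exactly one quartet on any four leaves [13]. For $A\subset V$, let $\lambda_T(A)$ be the number of internal edges in the subtree spanned by $A$.

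## 3. PRESCRIBING THE LIKELIHOOD SCORES

### 3.1 Which scores can occur

A *clause* is a set of quartets, possibly empty. A tree *violates* a clause if it displays none of its members. Given clauses $\mathcal A_1,\dots,\mathcal A_m$, with $m\ge1$, and positive weights $w=(w_1,\dots,w_m)$, put
$$f_w(T)=\sum_{i:\ T\text{ violates }\mathcal A_i}w_i .$$
Our first theorem reproduces this function on all wrong trees. The true tree need not satisfy the clauses.

**Theorem 3.1.** *Let $T^*\in\mathcal B$ and $\delta>0$. For all sufficiently small $s>0$ there is a regular model on $T^*$, with a strictly positive leaf distribution $P$ and with*
$$30\Big(2n+m+(n^2+2)\sum_i|\mathcal A_i|\Big)$$
*states at each leaf, such that*
$$|D_P(T)/s-f_w(T)|\le\delta\qquad\text{for all }T\in\mathcal T\setminus\{T^*\}.$$
*If $w$ ranges over a compact subset of $(0,\infty)^m$, the bound on $s$ can be taken uniform and $P$ continuous in $w$.*

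A regular model on $T^*\in\mathcal B$ has $D_P(T^*)=0$. It also has $D_P(T)>0$ for $T\ne T^*$, because the additive distance determines the displayed quartets. On trivalent trees, the converse holds up to scale.

**Theorem 3.2.** *Let $T^*\in\mathcal B$.*

*(a) Let $f$ be any positive function on $\mathcal B\setminus\{T^*\}$. For all sufficiently small $s>0$ there is a regular model on $T^*$, with $O(n^6(2n-5)!!)$ states at each leaf, such that*
$$D_P(T)=s\,f(T)\qquad\text{for all }T\in\mathcal B\setminus\{T^*\}.$$

*(b) If each leaf has at most $(2n-5)!!/(2n)$ states, the functions $f$ so obtained, for any $s$, form a set of Lebesgue measure zero.*

Thus every ranking of the wrong trivalent trees occurs, including the one in which they all tie. As another example, fix any reversible set of moves that connects $\mathcal B$, and let $f(T)$ be the reciprocal of the number of moves from $T$ to $T^*$. Hill climbing on the population score then fails from every starting tree at distance two or more.

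### 3.2 Blocks of rare symbols

Each observed variable will have one common state $0$ and several rare states, called *symbols*. Each symbol belongs to one leaf. A *pattern* is a set of symbols at distinct leaves. A function of leaf sets is applied to a pattern through the leaves it occupies.

For a function $F$ on subsets of $V$ and a tuple $\theta=(a,b,c,d,z)$ of distinct leaves, put
$$R_\theta(F)=\frac{F(acz)\,F(abcdz)}{F(abcz)\,F(acdz)} .$$
For each quartet $q=ac|bd$, fix a fifth leaf $z$. Associate with $q$ the tuples $\theta=(a,b,c,d,z)$ and $\theta'=(b,a,d,c,z)$, and put $R_q=R_\theta R_{\theta'}$.

An edge contributes $1$ to $\lambda_T(abcz)+\lambda_T(acdz)-\lambda_T(acz)-\lambda_T(abcdz)$ if it separates $\{a,c,z\}$ from $\{b,d\}$, and contributes $0$ otherwise. Consequently
$$R_q(e^{-t\lambda_T})=e^{t\ell_T(q)} .\tag{3.1}$$

A *block* is a nonempty list of entries $(q,\eta)$, where $q$ is a quartet and $\eta=\pm1$. Its *value* at $F$ is
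$$\Pi(F)=\prod_{(q,\eta)}R_q(F)^\eta .$$

We represent a block by a circular ladder, that is, a top cycle and a bottom cycle joined by one rung in each column. Each entry contributes two segments of four columns, one for each of its tuples. Edges are labelled by sets of leaves as in Table 1. When $\eta=-1$, the labels $\{a\}$ and $\{a,b\}$ leaving column 2 are exchanged.

*Table 1. The segment for a tuple $(a,b,c,d,z)$ with $\eta=+1$*

| Column | Rung | Top edge to next column | Bottom edge to next column |
|---|---|---|---|
| 1 | $\{r'\}$ | $\{c\}$ | $\{c\}$ |
| 2 | $\{z\}$ | $\{a\}$ | $\{a,b\}$ |
| 3 | $\{z\}$ | $\{c,d\}$ | $\{c,d\}$ |
| 4 | $\{r\}$ | $\{p\}$ | $\{p\}$ |

The leaves $p,r,r'$ are chosen from $\{a,b,z\}$. We require that $p$ differ from the leaf $c$ of the next segment, that $r\ne p$, and that $r'$ differ from the leaf $p$ of the previous segment. The three labels at each vertex are then disjoint.

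For every edge and every leaf in its label, create a new symbol at that leaf. This uses 30 symbols per entry. The symbols on the three edges at a vertex form its *vertex pattern*. Call top vertices in even columns and bottom vertices in odd columns *positive*, and the others *negative*. The two classes have equal size.

Every symbol lies in one positive and one negative vertex pattern. In columns 1 and 4, the two vertices occupy the same leaves. Hence, for any real numbers $g_\sigma$ indexed by the symbols,
$$Y_S=F(S)\prod_{\sigma\in S}g_\sigma\quad\Longrightarrow\quad\prod_{S\text{ positive}}Y_S=\Pi(F)\prod_{S\text{ negative}}Y_S,\tag{3.2}$$
provided that $F$ does not vanish on the leaf sets in columns 2 and 3.

Conversely, if $F>0$, every positive vector $Y$ satisfying the second identity has the first form with $g>0$. To see this, take logarithms. The image of the incidence matrix of a connected bipartite graph consists of the vectors with equal sums on the two vertex classes.

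The next lemma singles out the vertex patterns. Write $x(S)=\sum_{\sigma\in S}x_\sigma$.

**Lemma 3.1.** *For any finite collection of blocks there are numbers $x_\sigma>0$ and $\gamma>0$ such that $x(S)=1$ for each vertex pattern $S$, and $x(S)\notin[1,1+2\gamma]$ for every other set of symbols.*

### 3.3 Construction of the model

Give each block a weight $\omega>0$. Write $\omega_\sigma$ and $\omega_S$ for the weight of the block containing a symbol $\sigma$ or a vertex pattern $S$. For $T\in\mathcal T$, $t>0$, positive numbers $g_\sigma$ and small $\varepsilon>0$, define $Q_\varepsilon(T,t,g)\in\mathcal M(T)$ as follows.

The latent root equals $1$ with probability $\nu=\varepsilon^{1+\gamma}$. Along each internal edge, the state is copied with probability $e^{-t}$ and otherwise redrawn from the root distribution. A leaf with latent neighbour $H$ shows its symbol $\sigma$ with probability
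$$\beta_\sigma=\omega_\sigma^{x_\sigma}\varepsilon^{3x_\sigma/2}\ \text{ if }H=0,\qquad g_\sigma\varepsilon^{-x_\sigma}\beta_\sigma\ \text{ if }H=1,\tag{3.3}$$
and shows $0$ with the remaining probability. If every leaf has a symbol, this model is regular and strictly positive for small $\varepsilon$. Its *profile* is
$$Y_S=e^{-t\lambda_T(S)}\prod_{\sigma\in S}g_\sigma .$$
We shall show that, as $\varepsilon\to0$, maximizing the likelihood amounts to fitting the profile on the vertex patterns by weighted least squares.

Each block also receives a *threshold* $h>0$. For $\Pi>0$, define a vector $Y(\Pi)$ on its vertex patterns. All entries equal $1$, except for two in the first segment:

- In column 4, the positive vertex has entry $h$ if $h\ge1$, and the negative vertex has entry $1/h$ if $h<1$.
- In column 1, the negative vertex, called the *slack vertex*, has entry $h/\Pi$.

The positive product of $Y(\Pi)$ is $\Pi$ times its negative product. All values of $\Pi$ far above $h$ give nearly the same vector, so the block acts as a test of whether its value exceeds its threshold.

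Finally, we use a fact due to Steel [14]. Each $T^*\in\mathcal B$ has *defining quartets* $q_1,\dots,q_{n-3}$. They cover $V$, satisfy $\ell_{T^*}(q_j)=1$, and are all displayed by no other tree in $\mathcal T$. A proof is included in Appendix A.1.

**Algorithm 1** Construction of a model with prescribed scores

Input: $T^*$, the clauses and their weights, a large $t$ and a small $\varepsilon$.
Output: A regular model on $T^*$.

1. Choose defining quartets of $T^*$. Put $K=n^2+2$ and $W=\sum_iw_i$.
2. For $j=1,\dots,n-4$, form a *link block* with entries $(q_{j+1},+1)$ and $(q_j,-1)$. Give it weight $W$ and threshold $e^{-nt}$.
3. For $i=1,\dots,m$, form a *clause block* with the entry $(q_1,+1)$ and $K$ copies of $(q,+1)$ for each $q\in\mathcal A_i$. Give it weight $w_i$ and threshold $e^{(n^2+1)t}$.
4. Choose $x$ and $\gamma$ by Lemma 3.1.
5. On each block put $Y^*=Y(\Pi(e^{-Kt\lambda_{T^*}}))$. By the converse of (3.2), choose $g^*>0$ so that $Q_\varepsilon(T^*,Kt,g^*)$ has this profile on the vertex patterns.
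6. Return $P=Q_\varepsilon(T^*,Kt,g^*)$.

The true tree passes every clause block because $R_{q_1}$ is very large. A wrong tree misses some $q_j$, which forces $R_{q_j}\approx1$, and the link blocks then keep $R_{q_1}$ below the clause threshold. Unless it pays for a link block, a wrong tree can pass a clause block only by displaying a quartet of that clause.

## 4. LOWER BOUNDS FOR SCORE-BASED SEARCH

### 4.1 Polynomially many observed states

A *score-based algorithm with $k$ evaluations and precision $\tau$* selects at most $k$ trees from $\mathcal T$ and then outputs a tree. After each selection it receives the gain of that tree, rounded to the nearest multiple of $\tau$, and the exact order of the scores of the trees selected so far. It has no other access to the data. It may be adaptive and randomized, may know the family of possible models, and may use unlimited computation.

In the sample version, $L_P(T)$ is replaced by $L_{\hat P}(T)-\mathrm{pen}_N(T)/N$ with $\mathrm{pen}_N(T)=o(N)$. This includes the likelihood, AIC and BIC.

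**Theorem 4.1.** *For $n\ge5$ and any integer $J\ge1$, there are $s>0$ and regular models $P_{T^*}$, one on each $T^*\in\mathcal B$, with the following properties. They share a state space with $O(n^6)$ states per leaf, independently of $J$.*

*(a) In each model, the scores of any two distinct trees differ by at least $s/2$.*

*(b) If $T^*$ is uniform on $\mathcal B$, every score-based algorithm with $k$ evaluations and precision $s/J$ outputs $T^*$ with probability at most*
$$\frac{k+1}{(2n-5)!!}.$$

*(c) In the sample version, the same bound holds up to a term that tends to zero as $N\to\infty$, uniformly over algorithms.*

By (a), the precision can be an arbitrarily small fraction of the smallest gap between two scores. For $k\ge2$, enumerating trivalent trees attains the bound in (b) whenever that bound is at most one. In contrast, the pairwise probability matrices have size polynomial in $n$, and SLLT recovers $T^*$ from them in polynomial time.

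### 4.2 Few observed states

Fewer states suffice to make the scores almost flat.

**Theorem 4.2.** *For every $T^*\in\mathcal B$ and $0<\delta<1$, there is a regular model on $T^*$ with $60n+30$ states per leaf such that*
$$0\le G_P(T)\le\delta\,G_P(T^*)\qquad\text{for all }T\in\mathcal T\setminus\{T^*\}.$$
*If $T^*$ is a caterpillar, 361 states per leaf suffice for every $n$ and $\delta$.*

An evaluator that is allowed an error of $\delta G_P(T^*)$ may therefore report zero gain for every wrong tree, even one that differs from $T^*$ in a single edge.

## 5. CONCLUSION

The assumptions that make spectral learning consistent do not make the likelihood a useful guide to the tree. With two-state latent variables and enough observed states, the wrong trivalent trees can have arbitrary scores. With polynomially many observed states, search by ranked or rounded scores can require enumeration.

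These are worst-case statements. The symbols are very rare, and we do not bound polynomially the sample size at which either the scores or the distances become reliable. The fitted models keep the true number of latent states. Our results do not cover binary observed variables, or searches that also increase the number of latent states.

## APPENDIX A. PROOFS IN SECTION 3

### A.1 Combinatorial facts

*Proof of Lemma 3.1.* We first check that, in a circular ladder with at least four rungs, every edge cut of size at most three isolates a single vertex. A cut that splits both cycles has at least four edges. A cut that splits neither contains all the rungs. If it splits only one cycle, one side $U$ of the cut lies within that cycle, and the cut has at least $2+|U|$ edges.

Let $\mathcal X$ be the affine space of vectors $x$ with $x(S)=1$ for all vertex patterns. It contains the positive vector $x^0$ that divides a total of $1/3$ equally among the symbols of each edge. Suppose that a set $S$ of symbols has $x(S)=1$ throughout $\mathcal X$.

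Moving mass between two symbols of one edge preserves $\mathcal X$, so $S$ is a union of whole edges. Evaluating at $x^0$ shows that there are exactly three of them. The indicator of these three edges is orthogonal to every edge weighting that has sum zero at each vertex. It therefore has the form $y(u)+y(v)$ on edges $uv$.

Change the sign of $y$ at the negative vertices. The resulting function differs across an edge exactly when that edge is one of the three. These edges thus contain a cut of one ladder, so $S$ is a vertex pattern.

For every other $S$, the equation $x(S)=1$ defines a proper or empty affine subspace of $\mathcal X$. Choose a positive $x$ near $x^0$ outside these finitely many subspaces, and then choose $\gamma$ small enough. □

**Lemma A.1.** *(a) Every $T^*\in\mathcal B$ has defining quartets. For the caterpillar with leaves in the order $1,\dots,n$, one may take $\{j-1,j\}|\{j+1,j+2\}$ for $2\le j\le n-2$.*

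*(b) Suppose that $T\in\mathcal T$ does not display $ac|bd$. After possibly exchanging $b$ and $d$, there is an internal vertex $v$ such that no component of $T-v$ meets both $\{a,b\}$ and $\{c,d\}$.*

*Proof.* (a) Use induction, starting from three leaves. Let $a,c$ be sibling leaves of $T^*$, and delete $c$, suppressing the resulting vertex of degree two. In the smaller tree, choose $b,d$ in the two other branches at the neighbour of $a$. The quartet $ac|bd$ forces $c$ to be attached in the interior of the pendant edge of $a$. It is separated by exactly one edge of $T^*$, and the numbers of edges separating the earlier quartets are unchanged. Adding the leaves of a caterpillar in order gives the stated list.

(b) The paths from $a$ to $c$ and from $b$ to $d$ share an internal vertex $v$. In $T-v$, the leaves $a,c$ lie in different components, and so do $b,d$. If $a,d$ share a component, or $b,c$ do, exchange $b$ and $d$. □

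### A.2 The least-squares limit

Fix the blocks, the exponents and the parameter $t$ of Algorithm 1. Let $\varepsilon\to0$ along a sequence. The block weights may vary along it, provided that they converge to positive limits, again denoted by $\omega$. Put
$$s=\tfrac12\varepsilon^{3/2+2\gamma},\qquad \mathcal E(Y)=\sum_{S\text{ vertex pattern}}\omega_S(Y_S-Y_S^*)^2 .$$

For a pattern $S$, let $Q[S]$ be the probability that all its symbols occur. Let $Q\{S\}$ be the probability that they occur and all other leaves show $0$. Put $\beta(S)=\prod_{\sigma\in S}\beta_\sigma$. This has order $\varepsilon^{3x(S)/2}$, and equals $\omega_S\varepsilon^{3/2}$ for a vertex pattern.

With $\kappa(u,v)=u\log(u/v)-u+v$, we have
$$\mathrm{KL}(P\|Q)=\sum_S\kappa(P\{S\},Q\{S\}),\qquad(\sqrt u-\sqrt v)^2\le\kappa(u,v)\le\frac{(u-v)^2}{v}.$$
Also $\kappa(u,v)=(1+o(1))(u-v)^2/(2u)$ as $v/u\to1$.

**Lemma A.2.** *If $Q=Q_\varepsilon(T,t',g)$ has fixed $T,t',g$ and profile $Y$, then $\mathrm{KL}(P\|Q)/s\to\mathcal E(Y)$.*

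*Proof.* Let $\beta_0(S)=(1+o(1))\beta(S)$ be the probability of the outcome $S$ when all latent variables are $0$. It is the same for $P$ and $Q$. For nonempty $S$, divide the latent configurations into three classes.

- All latent variables are $0$. This has probability $1-O(\nu)$.
- The neighbours of all leaves of $S$ are $1$. This has probability $\nu e^{-t'\lambda_T(S)}+O(\nu^2)$. The outcome then has conditional probability $(1+o(1))\beta(S)\varepsilon^{-x(S)}\prod_{\sigma\in S}g_\sigma$.
- The remaining configurations have total probability $O(\nu)$ and give conditional probability $o(\beta(S)\varepsilon^{-x(S)})$.

Therefore
$$Q\{S\}=\beta_0(S)\Big(1+\varepsilon^{1+\gamma-x(S)}\big(Y_S+o(1)\big)\Big).\tag{A.1}$$
The same argument gives (A.1) for $Q[S]$, with $\beta(S)$ in place of $\beta_0(S)$. For the empty pattern, $Q\{\emptyset\}=\beta_0(\emptyset)(1+O(\nu))$. All these formulas also apply to $P$, with its own profile.

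If $x(S)<1$, the upper bound on $\kappa$ gives a contribution $O(\varepsilon^{2+2\gamma-x(S)/2})=o(s)$.

If $x(S)>1$, then $x(S)>1+2\gamma$. Both probabilities have exact order $\varepsilon^{1+\gamma+x(S)/2}=o(s)$, so the contribution is again $o(s)$.

If $x(S)=1$, then $S$ is a vertex pattern and contributes $s\,\omega_S(Y_S-Y^*_S)^2+o(s)$. □

The next lemma treats arbitrary members of $\mathcal M(T)$. It uses the known factorization of central moments through a two-state variable, which underlies edge invariants [1] and tree cumulants [17].

**Lemma A.3.** *Let $Q\in\mathcal M(T)$ depend on $\varepsilon$, with $\mathrm{KL}(P\|Q)=O(s)$. Along a subsequence there are a fixed real vector $Y$, and functions $F$ and real numbers $g_\sigma$ depending on $\varepsilon$, with the following properties.*

*(a) $\liminf \mathrm{KL}(P\|Q)/s\ge\mathcal E(Y)$.*

*(b) $\varepsilon^{-\gamma}F(S)\prod_{\sigma\in S}g_\sigma\to Y_S$ for every vertex pattern $S$.*

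*(c) Suppose that $Y$ is nonzero in all columns 2 and 3 of a block. For each quartet $q$ of that block, $R_q(F)$ is eventually defined and nonzero. If $T$ does not display $q$, then $R_q(F)\to1$.*

*Proof.* By data processing, every event $A$ satisfies
$$\big|\sqrt{Q(A)}-\sqrt{P(A)}\big|=O(\sqrt s).\tag{A.2}$$

Let $S$ be a vertex pattern. The outcomes that strictly contain $S$ have $P$-probability $o(s)$, and hence $Q$-probability $O(s)$. Thus
$$Q[S]-P[S]=Q\{S\}-P\{S\}+O(s).$$
By (A.2), the right side is $O(\beta(S)\varepsilon^\gamma)$. Pass to a subsequence on which, for every vertex pattern,
$$Q[S]=\beta(S)\big(1+\varepsilon^\gamma(Y_S+o(1))\big).\tag{A.3}$$
Since $s=o(\beta(S)\varepsilon^\gamma)$, it follows that
$$Q\{S\}-P\{S\}=\beta(S)\varepsilon^\gamma\big(Y_S-Y^*_S+o(1)\big).$$
Keeping only the terms of the divergence that belong to vertex patterns proves (a).

If $S'$ is a proper subset of a vertex pattern, then $x(S')<1$. Hence $P[S']=\beta(S')(1+o(\varepsilon^\gamma))$ and $\sqrt{s/\beta(S')}=o(\varepsilon^\gamma)$. By (A.2),
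$$Q[S']=\beta(S')\big(1+o(\varepsilon^\gamma)\big).\tag{A.4}$$

Let $I_\sigma$ be the indicator of the symbol $\sigma$, and put
$$\mu(S)=\beta(S)^{-1}E_Q\prod_{\sigma\in S}(I_\sigma-E_QI_\sigma).$$
Expand the product and use (A.3) and (A.4). The constant terms cancel, so
$$\mu(S)=\varepsilon^\gamma(Y_S+o(1)),\qquad\mu(S')=o(\varepsilon^\gamma)\tag{A.5}$$
for each vertex pattern $S$ and each nonempty proper subset $S'$ of it.

Choose a latent representation of $Q$ on $T$, and let $v(i)$ be the neighbour of leaf $i$. For $A\subset V$, put
$$Z_A=\prod_{i\in A}\big(H_{v(i)}-EH_{v(i)}\big),\qquad F(A)=EZ_A .$$
Given the latent variables, the leaves are independent. For a symbol $\sigma$ at leaf $i$, the conditional mean of $(I_\sigma-EI_\sigma)/\beta_\sigma$ equals $g_\sigma(H_{v(i)}-EH_{v(i)})$ for some real $g_\sigma$, because $H_{v(i)}$ has two states. Therefore
$$\mu(S)=F(S)\prod_{\sigma\in S}g_\sigma\tag{A.6}$$
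for every pattern. Together with (A.5), this proves (b) and the first assertion of (c).

Finally, suppose that $T$ does not display $ac|bd$, and consider the tuple $\theta=(a,b,c,d,z)$. The ratio $R_\theta$ is symmetric in $b$ and $d$. By Lemma A.1(b), we may therefore assume that the components of some $T-v$ can be divided into two groups, with leaf sets $V_1\ni a,b$ and $V_2\ni c,d$.

Write $A_j=A\cap V_j$. The variables $Z_{A_1}$ and $Z_{A_2}$ are conditionally independent given $H_v$, and their conditional means are affine in $H_v$. Hence, for suitable functions $\phi_1,\phi_2$,
$$\tilde F(A):=F(A)-F(A_1)F(A_2)=\phi_1(A_1)\phi_2(A_2).$$
Whichever group contains $z$, this gives
$$\tilde F(acz)\,\tilde F(abcdz)=\tilde F(abcz)\,\tilde F(acdz).$$

Each of these four sets $A$ is occupied by a vertex pattern $S$ with $Y_S\ne0$. The groups divide $S$ into nonempty parts $S_1,S_2$. By (A.5) and (A.6),
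$$\frac{\tilde F(A)}{F(A)}=1-\frac{\mu(S_1)\mu(S_2)}{\mu(S)}\to1 .$$
Thus $R_\theta(F)\to1$. The same argument applies to the other tuple of the quartet. □

### A.3 Proof of Theorem 3.1

Algorithm 1 creates $30\big(2(n-4)+m+K\sum_i|\mathcal A_i|\big)$ symbols, with at least one at each leaf. Splitting the state $0$ gives the stated number of states.

Fix $0<\rho<1$. Let $M$ be the largest number of columns in a block, and put $c=(\rho/2)^M$. Neither depends on $t$. Take $t$ so large that $e^t>c^{-(n+1)}$, and fix $T\ne T^*$.

**The true profile.** By (3.1), under the true model each link block has value $1$, and each clause block has value at least $e^{Kt}$. Every value is thus at least $e^t$ times its threshold. Hence every slack entry of $Y^*$ lies in $(0,e^{-t}]$, and all other entries are at least $1$.

**Upper bound.** Consider the models $Q_\varepsilon(T,t,g)$. On each block, we may independently choose any positive profile that satisfies the identity in (3.2) with $\Pi=\Pi(e^{-t\lambda_T})$.

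Since $0\le\ell_T(q)\le n-3$, each link block has $\Pi\ge e^{-(n-3)t}$. Each clause that $T$ does not violate has $\Pi\ge e^{Kt}$. In both cases $\Pi\ge he^t$, and the choice $Y(\Pi)$ has squared distance at most $e^{-2t}$ from $Y^*$ on that block.

For a violated clause, start from $Y(\Pi)$ and multiply both entries in the first column of the first segment by $\xi>0$. This preserves the identity. As $\xi\to0$, the squared distance from $Y^*$ tends to a number at most $1+e^{-2t}$.

The total weight of the blocks is at most $nW$. Applying Lemma A.2 for fixed $\xi$, and then letting $\xi\to0$, gives
$$\limsup D_P(T)/s\le f_w(T)+nWe^{-2t}.\tag{A.7}$$

**Lower bound.** Let $Q$ attain $D_P(T)$. Pass to a subsequence on which $D_P(T)/s$ tends to its lower limit. By (A.7), Lemma A.3 applies. Call a block *met* if the Euclidean distance between $Y$ and $Y^*$ on it is at most $1-\rho$. A block that is not met contributes at least $(1-\rho)^2$ times its weight to $\mathcal E(Y)$.

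On a met block, each non-slack entry lies between $\rho Y^*_S$ and $2Y^*_S$, and the slack entry has absolute value at most $2$. In particular, Lemma A.3(c) applies to it.

Now combine (3.2) with Lemma A.3(b). The powers of $\varepsilon$ cancel, because the two vertex classes have equal size. The positive product of $Y^*$ is $h$ times the product of its non-slack negative entries. Consequently
$$\liminf|\Pi(F)|\ge ch\qquad\text{on every met block.}\tag{A.8}$$

If some link block is not met, then
$$\mathcal E(Y)\ge(1-\rho)^2W\ge(1-\rho)^2f_w(T).$$

Suppose instead that all link blocks are met. Since $T\ne T^*$, it fails to display some defining quartet $q_j$. As $n\ge5$, this quartet occurs in a link block, so $R_{q_j}(F)\to1$. Applying (A.8) to the first $j-1$ link blocks gives
$$\limsup|R_{q_1}(F)|\le(e^{nt}/c)^{j-1}\le c^{-n}e^{n^2t}.\tag{A.9}$$

If $T$ violates $\mathcal A_i$ and its clause block is met, then $R_q(F)\to1$ for every $q\in\mathcal A_i$. By (A.8),
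$$\liminf|R_{q_1}(F)|\ge c\,e^{(n^2+1)t}.$$
This contradicts (A.9) and the choice of $t$. Hence no block of a violated clause is met. In both cases, Lemma A.3(a) gives
$$\liminf D_P(T)/s\ge(1-\rho)^2f_w(T).\tag{A.10}$$

**Choice of constants.** Let $w$ range over a compact subset of $(0,\infty)^m$. Choose $\rho$ and then $t$ so that $2\rho W$ and $nWe^{-2t}$ are at most $\delta/2$ on that set.

The bounds (A.7) and (A.10) hold along every sequence on which $\varepsilon\to0$ and $w$ converges. By compactness and the finiteness of $\mathcal T$, the error is at most $\delta$ for all small $\varepsilon$, uniformly in $w$ and $T\ne T^*$. Every sufficiently small $s$ arises from such an $\varepsilon$. Finally, $x$, $\gamma$ and $g^*$ do not depend on $w$, so (3.3) shows that $P$ is continuous in $w$. □

### A.4 Proof of Theorem 3.2

(a) For each $U\in\mathcal B\setminus\{T^*\}$, let $\mathcal A_U$ consist of the quartets that $U$ does not display. A trivalent tree violates $\mathcal A_U$ exactly when it equals $U$. Thus $f_w(U)=w_U$. There are fewer than $(2n-5)!!$ clauses, each of size $O(n^4)$, which gives the stated number of states.

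Put $\delta=\frac12\min_Uf(U)$, and let $C=\{w:\|w-f\|_\infty\le\delta\}$. For all small $s$, Theorem 3.1 supplies strictly positive distributions $P_w$, continuous in $w\in C$. The map
$$\Psi(w)=\big(D_{P_w}(U)/s\big)_{U\in\mathcal B\setminus\{T^*\}}$$
is continuous and satisfies $\|\Psi(w)-w\|_\infty\le\delta$. Hence $w\mapsto f+w-\Psi(w)$ maps $C$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(w)=f$.

(b) With at most $d$ states per leaf, a model on $T^*$ has at most
$$1+2(n-3)+2n(d-1)=2nd-5$$
parameters. Divide the parameter space into finitely many sets according to the support of $P$. On each of them, the vector $(D_P(U)/s)_U$ is locally Lipschitz in the parameters and in $s>0$. Its image therefore has Hausdorff dimension at most $2nd-4$. If $2nd\le(2n-5)!!$, this is less than the dimension $(2n-5)!!-1$ of the space of functions $f$. □

## APPENDIX B. PROOFS IN SECTION 4

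### B.1 Proof of Theorem 4.1

Enumerate all $m=3\binom n4$ quartets. Let the $i$th clause consist of the $i$th quartet alone, with weight $2^i$. The resulting function $f=f_w$ takes positive integer values. It is injective on $\mathcal T$, because a tree is determined by its quartets, and it does not depend on $T^*$.

Apply Theorem 3.1 to each $T^*\in\mathcal B$, with $\delta=1/(8J)$ and one common small $s$. The number of states is $O(n^6)$ and is the same in all the models. Part (a) follows from the injectivity of $f$ and from $D_P(T^*)=0$.

For $T\ne T^*$,
$$\big|G_P(T)/s-(f(T_0)-f(T))\big|\le\frac1{4J}.$$
The rounded gain is therefore exactly $s(f(T_0)-f(T))$. Moreover, the scores of the wrong trees are ordered as $-f$.

Fix the random choices of the algorithm, and run it with these answers for every tree it selects. This run does not depend on $T^*$. It involves at most $k+1$ trees, counting the output. If $T^*$ is none of them, the actual run under $P_{T^*}$ is identical, and its output is wrong. Averaging over $T^*$ and the random choices proves (b).

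For (c), each $P_{T^*}$ is strictly positive. The law of large numbers and continuity give $L_{\hat P}(T)\to L_P(T)$ almost surely, and the penalties divided by $N$ vanish. All the comparisons and roundings above have positive margins, and there are finitely many trees and models. With probability tending to one, every possible answer therefore equals its population counterpart. This event does not depend on the algorithm. □

### B.2 Proof of Theorem 4.2

Apply Theorem 3.1 with one empty clause of weight $1$ and with error $\delta/3$. Every tree violates this clause. Hence, for $T\ne T^*$,
$$0\le G_P(T)\le\frac{2\delta s}3,\qquad G_P(T^*)=D_P(T_0)\ge\frac{2s}3 .$$
The number of states is $30(2n+1)$.

For a caterpillar, use the quartets $\{j-1,j\}|\{j+1,j+2\}$ of Lemma A.1. Take the fifth leaf to be $j-2$ when $j\ge3$, and $5$ when $j=2$. Each leaf belongs to at most six of these five-element sets. Each defining quartet occurs in at most two entries, and each entry creates 30 symbols, all at its own five leaves. Thus each leaf has at most 360 symbols besides the state $0$. □
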